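\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Cset}{\widehat{\mathcal C}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{A Direct Proof of the Sketched Calibration Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketched calibration runs weighted conformal prediction on a compressed covariate $Z=T(X)$. Pournaderi proved that under covariate shift its coverage is at least $1-\alpha-\Delta_T$, that its weights are a projection of the full likelihood ratio, and that the leakage $\Delta_T$ is controlled by the shift which $T$ discards. We give a simpler proof of the whole theorem under the same hypotheses. The coverage bound is one chain of inequalities about $m+1$ independent source points, with no weighted exchangeability, $p$-values or surrogate target. The other assertions are obtained by integrating one identity, Bayes' formula on a fibre of $T$. No theorem of conformal prediction or information theory is assumed. Because the argument never normalises the weights, it also gives a coverage bound for an arbitrary integrable weight function.
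\end{abstract}

\section{Introduction}

A split conformal set is obtained by cutting a fitted score at a quantile of held-out scores \cite{vovk2005}. When the test covariate follows a law $Q_X$ other than the law $P_X$ of the held-out covariates, one weights the quantile by $w=\mathrm dQ_X/\mathrm dP_X$ \cite{tibshirani2019}, and in high dimension a few large weights tend to dominate. Sketched calibration \cite{pournaderi2026} replaces $X$ by a compression $Z=T(X)$, and $w$ by the ratio $w_Z$ of the compressed laws. The new weights vary less, but they correct only the law of $Z$.

The main theorem of \cite{pournaderi2026}, Theorem 4.4 there, accounts for both effects. In particular, coverage drops by at most the \emph{leakage}, the mean total-variation distance between the source and target laws of $Y$ given $Z$. The original proof passes through an intermediate ``surrogate'' target, the validity theorem for weighted conformal prediction, and three lemmas on kernels and divergences. We work from the definitions instead.

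\paragraph{A simple example.}
Take three points with scores $1,2,3$ and weights $2,1,1$, and let $\alpha=\tfrac14$. The weighted $\tfrac34$-quantile of all three scores is $2$. If the first, second or third point is the test point, the conformal threshold is $+\infty$, $3$ or $2$ respectively. It is never below the pooled value $2$, because the rule counts the test weight in the total but never below the threshold. So the first two points, which hold three quarters of the weight, are covered whenever they are tested. The coverage proof below is the expectation of this observation.

\paragraph{This paper.}
We prove the theorem in two independent steps and record one by-product.
\begin{enumerate}[leftmargin=1.8em,itemsep=2pt]
\item \textbf{Coverage in one chain (display \eqref{eq:chain}).} We pay the leakage at each value of $Z$ separately, where its definition is exactly the inequality needed. What remains concerns i.i.d.\ source points and follows by comparison with their pooled quantile.
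\item \textbf{The other four assertions from one identity (display \eqref{eq:bayes}).} The total mass of this identity gives the projection formula. The total-variation bound and both zero-leakage criteria are cases of a single product inequality derived from it.
\item \textbf{Arbitrary weights (Proposition~\ref{prop:any}).} The same chain shows that missing weight costs coverage at rate at most $1-\alpha$, and excess weight at rate at most $\alpha$.
\end{enumerate}

\paragraph{Organisation.}
Section~\ref{sec:related} credits the ideas we use and Section~\ref{sec:background} sets up the problem. Section~\ref{sec:sketch} contains the theorem, its complete proof and the by-product. Section~\ref{sec:disc} compares the proof with the existing routes.

\section{Related work}\label{sec:related}

Theorem~\ref{thm:main} is due to Pournaderi \cite{pournaderi2026}, and we know of no other proof of the whole statement. Its antecedents include the use of a sufficient reduction in importance weighting by Stojanov et al.\ \cite{stojanov2019}, the monotonicity of the effective sample size proved by Polo and Vicente \cite{polo2022}, and the total-variation bound for inexact weights of Lei and Cand\`es \cite{lei2021}.

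The case without compression has several proofs. Tibshirani et al.\ \cite{tibshirani2019} condition on the unordered sample and compute which of its points is likely to be the test point. This is the route of \cite[App.\ A.1]{pournaderi2026}, and Barber and Tibshirani \cite{barber2025} develop it into a general framework. Harrison \cite[Thm.\ 2]{harrison2012} had earlier proved the corresponding statement for importance-sampling $p$-values without conditioning, by a change of measure, an average over permutations and a deterministic lemma on weighted ranks. His is the simplest earlier argument we know for that case.

The devices in our proof are all known. Averaging under the source law is Harrison's idea, and the same averaging identity appears in Gibbs, Cherian and Cand\`es \cite[Sec.\ 2.2]{gibbs2023}. The one-sided comparison with a threshold computed from all $m+1$ points comes from conformal risk control \cite[Thm.\ 1 and Sec.\ 4.1]{angelopoulos2024}. Inequality \eqref{eq:product} is Dobrushin's contraction estimate \cite{dobrushin1956}, applied to the covariance formula that appears after the main theorem in \cite[Prop.\ 4.6]{pournaderi2026}. The calculation \eqref{eq:pinsker} of Pinsker's inequality is the usual proof that negative entropy is strongly convex in $\ell^1$; see, for example, \cite{nesterov2005}. Our contribution is the shorter route through the theorem that these devices allow.

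\section{Background: weighted conformal prediction}\label{sec:background}

\subsection{Notation and setting}

The covariate space $\mathcal X$ and the sketch space $\mathcal Z$ are standard Borel, the response is real, and $\alpha\in(0,1)$. Densities are taken finite and nonnegative, and $0\log0=0$. We write $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. If $\mathrm d\mu=r\dd\nu$, then
\[
\TV(\mu,\nu)=\tfrac12\int|r-1|\dd\nu,\qquad
\chi^2(\mu\|\nu)=\int(r-1)^2\dd\nu,\qquad
\KL(\mu\|\nu)=\int r\log r\dd\nu .
\]
The source $P=P_X\otimes K$ and the target $Q=Q_X\otimes K$ share the response kernel $K(x,\cdot)=P_{Y|X=x}$. The calibration pairs $(X_i,Y_i)$, $1\le i\le m$, are i.i.d.\ from $P$, and the test pair $(X,Y)\sim Q$ is independent of them. Probability over all these pairs is denoted by $\Prob_Q$. Scores, weights and sketches are fixed measurable maps; if they were learned from independent data, we condition on those data.

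\begin{assumption}\label{ass:ac}
$Q_X$ has a density $w$ with respect to $P_X$.
\end{assumption}
\begin{assumption}\label{ass:l2}
The density $w$ exists and $\E_P[w^2]<\infty$.
\end{assumption}
\begin{assumption}\label{ass:bdd}
The density $w$ exists and is $P_X$-a.s.\ at most a constant $w_{\max}$.
\end{assumption}

\subsection{The weighted rule}

Given a score $S:\mathcal X\times\R\to\R$ and a weight function $v:\mathcal X\to[0,\infty)$, put $S_i=S(X_i,Y_i)$ and $W_i=v(X_i)$. With denominators cleared, the rule of \cite{tibshirani2019} returns $\Cset^v(x)=\{y:S(x,y)\le\hat q(x)\}$, where
\begin{equation}\label{eq:rule}
\hat q(x)=\inf\Bigl\{t\in\R:\ \sum_{i=1}^mW_i\ind\{S_i\le t\}\ \ge\ (1-\alpha)\Bigl(v(x)+\sum_{i=1}^mW_i\Bigr)\Bigr\}.
\end{equation}
We set $\hat q(x)=+\infty$ if no $t$ qualifies or if all $m+1$ weights vanish.

\section{Sketched calibration}\label{sec:sketch}

\subsection{Definition}

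Fix $T:\mathcal X\to\mathcal Z$ and let $P_Z,Q_Z$ be the two laws of $Z=T(X)$. Assumption~\ref{ass:ac} implies that $w_Z=\mathrm dQ_Z/\mathrm dP_Z$ exists. Write $P_z,Q_z$ for the regular conditional laws of $X$ given $Z=z$. Each is carried by the fibre $\{x:T(x)=z\}$, for almost every $z$ under the corresponding marginal. The conditional laws of the response are
\begin{equation}\label{eq:mix}
P_{Y|Z=z}(A)=\int K(x,A)\dd P_z(x),\qquad Q_{Y|Z=z}(A)=\int K(x,A)\dd Q_z(x).
\end{equation}

\begin{definition}[Sketched set and leakage; \cite{pournaderi2026}]
For a score $S_Z:\mathcal Z\times\R\to\R$, the \emph{sketched set} is the output of \eqref{eq:rule} with $v=w_Z\circ T$ and $S(x,y)=S_Z(T(x),y)$. It is a function of $z=T(x)$, and we denote it by $\Cset(z)$. The \emph{leakage} at $z$ and its mean are
\[
\delta_T(z)=\TV\bigl(Q_{Y|Z=z},P_{Y|Z=z}\bigr),\qquad \Delta_T=\int\delta_T\dd Q_Z .
\]
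\end{definition}

\subsection{Main result}

\begin{theorem}[Coverage, projection and leakage; {\cite[Thm.\ 4.4]{pournaderi2026}}]\label{thm:main}
Let Assumption~\ref{ass:ac} hold. Then
\begin{equation}\label{eq:val}
\Prob_Q\{Y\in\Cset(T(X))\}\ \ge\ 1-\alpha-\Delta_T ,
\end{equation}
and the following statements are true.
\begin{enumerate}[leftmargin=2.2em,itemsep=2pt]
\item[(i)] The weight $w_Z\circ T$ is a version of $\E_P[w\mid T(X)]$ and has $P$-mean $1$. With Assumption~\ref{ass:l2}, it is the orthogonal projection of $w$ onto the $\sigma(T)$-measurable functions in $L^2(P_X)$.
\item[(ii)] Assumption~\ref{ass:l2} implies
\[
\chi^2(Q_X\|P_X)=\chi^2(Q_Z\|P_Z)+\E_P[(w-w_Z\circ T)^2]\ \ge\ \chi^2(Q_Z\|P_Z),
\]
and Assumption~\ref{ass:bdd} implies $w_Z\le w_{\max}$ $P_Z$-a.s.
\item[(iii)] For $Q_Z$-a.e.\ $z$ we have $\delta_T(z)\le\TV(Q_z,P_z)$. Furthermore
\[
\Delta_T\ \le\ \int\sqrt{\tfrac12\KL(Q_z\|P_z)}\dd Q_Z(z)\ \le\ \sqrt{\tfrac12\bigl(\KL(Q_X\|P_X)-\KL(Q_Z\|P_Z)\bigr)} .
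\]
The last inequality requires $\KL(Q_X\|P_X)<\infty$, for which Assumption~\ref{ass:l2} suffices.
\item[(iv)] The leakage $\Delta_T$ vanishes if (a) $w(x)$ is a measurable function of $T(x)$, or (b) $K(x,\cdot)$ is a function of $T(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Coverage.} Draw one more independent pair $(X_0,Y_0)$ from the \emph{source}, with weight $W_0$ and score $S_0$, and form the pooled quantile
\begin{equation}\label{eq:pooled}
q=\inf\Bigl\{t\in\R:\ \sum_{i=0}^mW_i\ind\{S_i\le t\}\ \ge\ (1-\alpha)\sum_{i=0}^mW_i\Bigr\}.
\end{equation}
The inequality in \eqref{eq:pooled} holds at $t=q$, by right-continuity, or trivially if all weights vanish. It differs from the inequality defining $\hat q(X_0)$ only by one nonnegative term on the left, so $q\le\hat q(X_0)$. Hence
\begin{equation}\label{eq:chain}
\begin{aligned}
\Prob_Q\{Y\in\Cset(Z)\}+\Delta_T
&=\E\int\bigl[Q_{Y|Z=z}(\Cset(z))+\delta_T(z)\bigr]\dd Q_Z(z)\\
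&\ge\E\int P_{Y|Z=z}(\Cset(z))\,w_Z(z)\dd P_Z(z)
 \;=\;\E\bigl[W_0\ind\{S_0\le\hat q(X_0)\}\bigr]\\
&\ge\E\bigl[W_0\ind\{S_0\le q\}\bigr]
 \;=\;\frac1{m+1}\,\E\sum_{i=0}^mW_i\ind\{S_i\le q\}\\
&\ge(1-\alpha)\,\E W_0\;=\;1-\alpha .
\end{aligned}
\end{equation}
The first inequality is the definition of $\delta_T(z)$. The equality in the third line holds because exchanging pairs $0$ and $i$ changes neither the joint law nor $q$. This proves \eqref{eq:val}.

\medskip
\emph{The fibre identity.} For measurable $D\subseteq\mathcal X$ and $B\subseteq\mathcal Z$,
\[
\int_B\Bigl(\int_Dw\dd P_z\Bigr)\dd P_Z(z)=Q_X(D\cap T^{-1}B)=\int_Bw_Z(z)\,Q_z(D)\dd P_Z(z).
\]
The integrands therefore agree almost everywhere, simultaneously for all $D$ in a countable generating algebra. Thus, as measures on $\mathcal X$,
\begin{equation}\label{eq:bayes}
w\dd P_z=w_Z(z)\dd Q_z\qquad\text{for $P_Z$-a.e.\ }z .
\end{equation}

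\medskip
\emph{Parts (i) and (ii).} Total masses in \eqref{eq:bayes} give $w_Z(z)=\int w\dd P_z$. This is the conditional-expectation formula, and it yields the mean $1$ and the bound by $w_{\max}$. Under Assumption~\ref{ass:l2}, expand the square around the mean $w_Z(z)$ on each fibre and integrate. For every measurable $h$ this gives
\[
\E_P[(w-h\circ T)^2]=\E_{P_Z}[(w_Z-h)^2]+\E_P[(w-w_Z\circ T)^2].
\]
Taking $h=1$ proves (ii) and shows that $w_Z\circ T\in L^2(P_X)$. The right side is smallest at $h=w_Z$, which is the projection property.

\medskip
\emph{Part (iv) and the first claim of (iii).} Fix $z$ such that \eqref{eq:bayes} holds, $P_z$ is carried by its fibre and $w_Z(z)>0$. This excludes only a $Q_Z$-null set. Put $g=w/w_Z(z)-1\ge-1$, so that
\[
\mathrm dQ_z=(1+g)\dd P_z,\qquad \int g\dd P_z=0,\qquad \int|g|\dd P_z=2\TV(Q_z,P_z).
\]
Let $\omega(z)\le1$ be the supremum of $\TV(K(x,\cdot),K(x',\cdot))$ over $x,x'$ in the fibre. For any Borel set $A$, the values of $K(\cdot,A)$ on the fibre lie within $\omega(z)/2$ of some constant $c$, and by \eqref{eq:mix}
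\[
Q_{Y|Z=z}(A)-P_{Y|Z=z}(A)=\int g(x)\bigl(K(x,A)-c\bigr)\dd P_z(x).
\]
Consequently
\begin{equation}\label{eq:product}
\delta_T(z)\ \le\ \omega(z)\,\TV(Q_z,P_z).
\end{equation}
Since $\omega\le1$, the first claim of (iii) follows. In case (iv)(a), $w$ equals its mean on the fibre, so $g=0$ there and the second factor vanishes. In case (iv)(b) the first factor vanishes. (If either hypothesis holds only $P_X$-a.s., first modify $w$ or $K$ on a null set, which leaves $P$ and $Q$ unchanged.)

\medskip
\emph{The entropy bounds in (iii).} Apply Taylor's formula with integral remainder to $t\mapsto(1+tg)\log(1+tg)$; it remains valid at $g=-1$. The linear term has $P_z$-mean zero, so
\begin{equation}\label{eq:pinsker}
\KL(Q_z\|P_z)=\int_0^1(1-t)\int\frac{g^2}{1+tg}\dd P_z\dd t\ \ge\ \frac12\Bigl(\int|g|\dd P_z\Bigr)^2\ \ge\ 2\,\delta_T(z)^2 .
\end{equation}
The first inequality is Cauchy--Schwarz together with $\int(1+tg)\dd P_z=1$, and the second is \eqref{eq:product}. Taking square roots and integrating against $Q_Z$ gives the first bound on $\Delta_T$. Next, substituting $w=w_Z(z)(1+g)$ gives
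\[
\int w\log w\dd P_z=w_Z(z)\log w_Z(z)+w_Z(z)\KL(Q_z\|P_z).
\]
Where $w_Z(z)=0$ this reads $0=0$, by \eqref{eq:bayes}. Every term is at least $-1/e$, so we may integrate termwise against $P_Z$:
\[
\KL(Q_X\|P_X)=\KL(Q_Z\|P_Z)+\int\KL(Q_z\|P_z)\dd Q_Z(z).
\]
When the left side is finite, subtraction and Cauchy--Schwarz give the second bound. Under Assumption~\ref{ass:l2} it is finite because $w\log w\le w^2-w$.
\end{proof}

\subsection{Arbitrary weights and scores}

This subsection is not needed for Theorem~\ref{thm:main}. The comparison with the pooled quantile used neither the form of the weights nor their mean, and so it gives a more general bound.

\begin{proposition}[Missing and excess weight]\label{prop:any}
Let Assumption~\ref{ass:ac} hold, let $S$ be any score, and let $v\ge0$ be any weight function with $\E_Pv<\infty$. Let $\mathcal G$ be a sub-$\sigma$-field on $\mathcal X\times\R$ for which $v(X)$ and $S(X,Y)$ are measurable, and put $u=\E_P[w\mid\mathcal G]$. Then
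\[
\Prob_Q\{Y\in\Cset^v(X)\}\ \ge\ 1-\alpha-\E_P\bigl[(1-\alpha)(u-v)_++\alpha\,(v-u)_+\bigr].
\]
\end{proposition}

\begin{proof}
Draw $(X_0,Y_0)$ as before, and put $U_0=u(X_0,Y_0)$ and $J=\ind\{S_0\le\hat q(X_0)\}-(1-\alpha)$. The last two inequalities of \eqref{eq:chain} say that $\E[W_0J]\ge0$. Given the calibration pairs, $J$ is a $\mathcal G$-measurable function of $(X_0,Y_0)$. Therefore
\[
\Prob_Q\{Y\in\Cset^v(X)\}-(1-\alpha)=\E[w(X_0)J]=\E[U_0J]\ \ge\ \E[(U_0-W_0)J],
\]
and it remains to use $-(1-\alpha)\le J\le\alpha$.
\end{proof}

If $\E_Pv=1$, the loss equals $\tfrac12\E_P|u-v|$. For the full $\sigma$-field this is the bound of Lei and Cand\`es \cite{lei2021}. For $v=w_Z\circ T$ and $\mathcal G=\sigma(Z,S)$ it is the coverage bound for a full-covariate score in \cite[Thm.\ 4.8]{pournaderi2026}. For the clipped weight $v=\min(w,M)$ and the full $\sigma$-field, the loss is $(1-\alpha)\E_P(w-M)_+$. This is smaller by the factor $1-\alpha$ than the loss in the second bound of \cite[Prop.\ 4.12]{pournaderi2026}.

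\begin{remark}[The second expression for the leakage]
In \cite{pournaderi2026} the leakage is also written as $\TV(Q^T,\widetilde Q)$, where $Q^T=Q_Z\otimes Q_{Y|Z}$ and $\widetilde Q=Q_Z\otimes P_{Y|Z}$. Our results cover this reading without the lemma that equates the two expressions. Take $\mathcal G=\sigma(Z,Y)$ for the sketched set. Then $u$ and $v$ are the densities of $Q^T$ and $\widetilde Q$ with respect to the source law of $(Z,Y)$, so Proposition~\ref{prop:any} gives \eqref{eq:val} with $\TV(Q^T,\widetilde Q)$ in place of $\Delta_T$. Integrating over the $z$-sections of a set shows that $\TV(Q^T,\widetilde Q)\le\Delta_T$, so (iii) and (iv) carry over too.
\end{remark}

\section{Discussion}\label{sec:disc}

\paragraph{What has been removed.}
There are two natural benchmarks. One is the proof in \cite{pournaderi2026} together with the results it calls: Theorem 3.1 and Lemmas F.1--F.3 of that paper. The other is the same proof with Harrison's argument substituted for that of Theorem 3.1, which is the simplest version we can obtain by quoting an existing proof. Table~\ref{tab:compare} compares both with ours.

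\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.5cm}p{4.3cm}p{3.6cm}p{3.5cm}}
\toprule
Step & Original proof & With Harrison's argument & Present proof\\
\midrule
Symmetry & law of the test label given the unordered sample & exchange of i.i.d.\ points & exchange of i.i.d.\ points\\
\addlinespace
Threshold & two-way comparison of quantiles & conversion to a $p$-value, then a rank lemma & one nonnegative term is dropped\\
\addlinespace
Leakage term & surrogate target and Lemma F.1 & as in the original & definition of $\delta_T$\\
\addlinespace
Conditioning on $Z$ & three computations: (i), (iv)(a), Lemma F.3 & as in the original & one identity, \eqref{eq:bayes}\\
\addlinespace
Pointwise bound and (iv) & Lemma F.2 and two further arguments & as in the original & one inequality, \eqref{eq:product}\\
\addlinespace
Pinsker & quoted & quoted & proved in \eqref{eq:pinsker}\\
\bottomrule
\end{tabular}
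\caption{Three routes to Theorem~\ref{thm:main}. Lemma numbers refer to \cite{pournaderi2026}.}\label{tab:compare}
\end{table}

The two steps of the original that need the most measure-theoretic care have no counterpart here. They are the conditional law given a multiset that may contain repeated points, and the jointly measurable densities of two kernels in Lemma F.1. Harrison's argument avoids the first at the cost of a rank lemma, which the pooled quantile makes unnecessary. Tied scores need no separate treatment. The contraction of total variation and the chain rule for entropy are still present, since part (iii) essentially asserts them, but each is now a short calculation from \eqref{eq:bayes}.

\paragraph{Scope.}
The chain \eqref{eq:chain} uses only $Q_Z\ll P_Z$, so \eqref{eq:val} remains true when $Q_X\not\ll P_X$ or when the response kernel changes. Covariate shift enters only in parts (i)--(iv). The proof averages over the calibration sample and says nothing about coverage conditional on that sample. The concentration bounds and the minimax lower bound of \cite{pournaderi2026} are separate results, which we do not revisit.

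\end{document}
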